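# Approximating the Value of Stochastic Dynamic Programming Networks with Monotone Costs-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Reach and Bound algorithm of Bailey, Smith, and Alden prunes a deterministic acyclic network while generating it. It requires a topological order along which the optimal costs-to-go are nonincreasing. We show that this assumption alone yields an efficient approximation scheme for the optimal value, even when transitions are random or adversarial. Our algorithm, *Sweep and Bound*, only expands and compares nodes that it has already generated. For a network of depth $L$ and out-degree $b$, it encloses the optimal value within relative error $\varepsilon$ using $\mathrm{poly}(L,b,1/\varepsilon)\,2^{O(\sqrt{\varepsilon^{-1}\log(Lb)})}$ expansions, which is at most $2^{O(1/\varepsilon)}\mathrm{poly}(L,b)$. It also gives a near-optimal first decision. In the same model, the exponent is optimal for adversarial transitions when $1/\varepsilon\le L\le b\le 2^{1/\varepsilon}$, and exponential dependence on a power of $1/\varepsilon$ is unavoidable for random transitions. If the order is not topological, no constant-factor approximation is possible with polynomially many expansions.

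**Keywords:** Dynamic Programming Networks, Markov Decision Processes, Pruning, Approximation Schemes

## 1 Introduction

Bailey, Smith, and Alden [2] proposed solving a large dynamic program (DP) by generating only part of its network, with the order of the costs-to-go deciding what to omit. Their method is for deterministic networks, and it bounds the error but not the work needed to attain a given error. We ask how much of a network must be generated under their assumption when the outcomes of decisions are uncertain.

For every fixed accuracy, a part of size polynomial in the depth and out-degree determines the optimal value, whatever the number of nodes or the magnitude of the data. We prove this in Section 3. In Section 4 we show that the exponential dependence on the accuracy cannot be removed, and that the result fails if the order is not topological. Section 5 applies the algorithm to capacity expansion with uncertain yields.

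## 2 Pruning with Uncertain Transitions

Consider a finite, linearly ordered set of nodes whose first element is the origin $0$ and whose last element is the terminal node $n$. Each node $i\ne n$ has a nonempty set $succ(i)$ of at most $b$ successors. Every node is reachable from the origin, and every path has at most $L$ arcs. We take $L,b\ge2$, and logarithms are to base 2.

The *optimal cost-to-go* is given by $g(n)=0$ and $g(i)=T_i(g)$. The *backup* $T_i$ is a real function of the values on $succ(i)$. We require only that
$$v'\le v+\delta\ \text{ on } succ(i),\quad \delta\ge0\qquad\Longrightarrow\qquad T_i(v')\le T_i(v)+\delta. \tag{1}$$
Taking $\delta=0$ shows that $T_i$ is monotone. Our main examples have finitely many actions $a$ and nonnegative costs:
$$T_i(v)=\min_a\sum_j p^a_{ij}\,(c^a_{ij}+v_j)\qquad\text{or}\qquad T_i(v)=\min_a\max_{j\in O_i^a}\,(c^a_{ij}+v_j).$$
The first defines a *stochastic network*, with transition probabilities $p^a_{ij}$. The second defines a *minimax network*, with outcome sets $O_i^a$. Condition (1) also covers stochastic games.

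Our structural assumption is that of [2].

**(A1)** Every arc leads to a later node, and $g(j)\le g(i)$ whenever $i<j$.

An algorithm knows $L$ and $b$, and initially only $0$ and $n$ are *generated*. It may *expand* a generated node $i$, which reveals $T_i$ and generates $succ(i)$. It may also *compare* two generated nodes in the order. It has no other access to the network. In particular, it is not given a numerical position for a node. All our results refer to this model.

For deterministic DPs, discarding nearly dominated nodes underlies the approximation schemes of Ibarra and Kim [6] and Woeginger [14]. Halman et al. [5] obtained fully polynomial schemes for monotone stochastic DPs, and Alon and Halman [1] simplified that framework. These schemes search a scalar integer state space in which any state can be evaluated, and their running time grows with the logarithm of its size. Where they apply, their dependence on $\varepsilon$ is better than ours, but they cannot be run in the present model.

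Jiang and Powell [7] exploit monotonicity in a forward simulation and prove asymptotic convergence. Without structural assumptions, Kearns, Mansour, and Ng [8] obtain work independent of the number of states but exponential in the depth. Polynomial bounds for planning from previously generated states are known under other hypotheses, such as linear value functions with few actions [13] or coverability [11]. Chrestien et al. [4] study heuristics that only rank states, in deterministic search. We know of no earlier bound that is polynomial in $L$ for stochastic networks in our model.

Some of our tools are familiar. Upper and lower value bounds are maintained in, for example, [10]. Our averaging argument is in the spirit of Baker's shifting technique [3]. The stochastic lower bound checks claims by evaluating polynomials at random points, as in interactive proofs [9].

### 2.1 Complications

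In a deterministic network, a path through a pruned node can be replaced by a path through the node that pruned it. A random outcome cannot be exchanged in this way. Suppose each action has two outcomes, and an improvement in one outcome always comes with a deterioration in the other. Then the order eliminates no action, and numerical costs-to-go are needed.

We can bound the cost-to-go of a node by those of evaluated nodes on either side. However, $g$ may drop sharply between those nodes, and we cannot bisect the interval to locate the drop. Accepting the resulting error in every interval can lose the entire value. Resolving every interval by recursion takes exponential work. We will resolve only $O(1/\varepsilon)$ intervals at a time, and choose them so that the others contribute only an $\varepsilon$ fraction of the value to the error.

## 3 Sweep and Bound

**Theorem 1** *Suppose (1) and A1 hold, and let $0<\varepsilon\le1$. A deterministic algorithm returns $\alpha\le g(0)\le\beta$ with $\beta-\alpha\le\varepsilon g(0)$, using*
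$$\mathrm{poly}(L,b,1/\varepsilon)\;2^{O\left(\sqrt{\varepsilon^{-1}\log(Lb)}\right)}\ \le\ 2^{O(1/\varepsilon)}\,\mathrm{poly}(L,b)$$
*expansions, comparisons, evaluations of backups, and arithmetic operations. The degrees of the polynomials are absolute constants.*

We first fix the scale. Let $next(i)$ be the earliest successor of $i$. By A1, $0\le g\le g(next(i))$ on $succ(i)$. Writing $\mathbf 0$ for the zero function, (1) gives
$$T_i(\mathbf 0)\le g(i)\le T_i(\mathbf 0)+g(next(i)).$$
Let $U$ be the sum of $T_i(\mathbf 0)$ over the nonterminal nodes of the path $0,next(0),\dots,n$. Then $g(0)\le U\le Lg(0)$. If $U=0$, we are done. Otherwise put
$$D=\lceil3/\varepsilon\rceil+1,\qquad M=2L^3D^2,$$
and change the unit of cost so that $U=M$. Thus
$$M/L\le g(0)\le M. \tag{2}$$

### 3.1 Brackets and Cells

A *bracket* for a node $x$ is an interval with integer endpoints that contains $g(x)$. Its *width* is its length. The algorithm stores a set of generated nodes, called *landmarks*, with brackets $[lo(y),hi(y)]$. Both $lo$ and $hi$ are nonincreasing along the landmarks. Initially the landmarks are $0$, with bracket $[0,M]$, and $n$, with bracket $[0,0]$.

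Consecutive landmarks $y<y'$ define a *cell* $C=\{x: y\le x<y'\}$. By A1, the *cell bracket* $[lo(y'),hi(y)]$ is a bracket for every node of $C$. Define
$$W(C)=hi(y)-lo(y'),\qquad \Delta(C)=\big(lo(y)-lo(y')\big)+\big(hi(y)-hi(y')\big).$$
The numbers $\Delta(C)$ are nonnegative and telescope over consecutive cells.

Suppose we obtain a bracket $[\alpha,\beta]$ for $x\in C$ that is contained in the cell bracket. We call it *new* if at least one of the following holds:

(i) $\alpha>lo(y')$ and $\beta<hi(y)$;

(ii) $\alpha>lo(y)$ or $\beta<hi(y')$.

Whether a bracket is new depends only on its endpoints and its cell.

We *record* a new bracket as follows. In case (i), if $x$ is not yet a landmark, we make it one, with bracket $[\alpha,\beta]$. In either case, we then replace $lo(z)$ by $\max\{lo(z),\alpha\}$ for all landmarks $z\le x$, and $hi(z)$ by $\min\{hi(z),\beta\}$ for all landmarks $z\ge x$. The stored brackets remain valid by A1, and $lo$ and $hi$ remain nonincreasing.

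**Lemma 1** *At most $2M^3$ new brackets can be recorded.*

*Proof.* Once $[\alpha,\beta]$ has been recorded at $x$ under (i), $x$ is a landmark with $lo(x)\ge\alpha$ and $hi(x)\le\beta$. At any later time, consecutive landmarks $y<y'$ satisfy $x\le y$ or $y'\le x$. In the first case $hi(y)\le\beta$, and in the second $lo(y')\ge\alpha$. Hence the pair $(\alpha,\beta)$ never satisfies (i) again.

Since (i) requires $0<\alpha\le\beta<M$, it occurs at most $M(M-1)/2$ times. There are therefore at most $M^2$ landmarks. A recording under (ii) narrows the bracket of an existing landmark by at least one, so it occurs at most $M^3$ times. □

A bracket that is not new can be used to prune.

**Lemma 2** *Let $[\alpha,\beta]$ be a bracket for $x\in C$ that lies in the cell bracket and is not new.*

*(a) If $\beta=hi(y)$, it is a bracket for every earlier node of $C$. Otherwise, it is a bracket for every later node of $C$.*

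*(b) $W(C)\le\beta-\alpha+\Delta(C)$.*

*Proof.* If $\beta=hi(y)$ and $z\in C$ precedes $x$, then $\alpha\le g(x)\le g(z)\le\beta$. If $\beta<hi(y)$, the failure of (i) gives $\alpha=lo(y')$. Any $z\in C$ after $x$ then has $\alpha\le g(z)\le g(x)\le\beta$.

The failure of (ii) gives $\beta\ge hi(y')$ and $\alpha\le lo(y)$. Hence
$$W(C)-(\beta-\alpha)=(hi(y)-\beta)+(\alpha-lo(y'))\le\Delta(C).\qquad\square$$

We call such a bracket *high* if $\beta=hi(y)$, and *low* otherwise.

### 3.2 Evaluating a Node

Suppose that $d\le D$ cells $C_1<\dots<C_d$ are *marked*, and that we want a bracket for $x\in C_1$. Every node in an unmarked cell is given its cell bracket without being expanded, and $n$ is given $[0,0]$.

Nodes in marked cells are handled by the procedure below. It takes a set $X\subseteq C_j\cup\dots\cup C_d$ and gives each member a bracket that is not new. If it ever finds a new bracket, the whole evaluation is interrupted. Put
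$$B=Lb,\qquad h=\left\lceil\sqrt{D/\log B}\,\right\rceil,\qquad Q=B^h.$$

**Procedure Bracket$(j,X)$**

1. If $X$ is empty, return. For each $z\in X\cap C_j$, expand the nodes $z,next(z),next(next(z)),\dots$ for as long as they lie in $C_j$. Call these nodes the *chain* of $z$. Let $Y$ consist of $X\setminus C_j$ and all successors of chain nodes that lie in $C_{j+1}\cup\dots\cup C_d$.

2. If $h$ does not divide $j$, call Bracket$(j+1,Y)$. Otherwise, obtain brackets for $Y$ with two calls, as follows.

   (a) For each cell, list its members of $Y$ in order. Put a fictitious high entry before the list and a fictitious low entry after it. Make one call Bracket$(j+1,\cdot)$ on the nodes in positions $Q,2Q,\dots$ of all the lists together.

   (b) In each list, choose a high entry whose next labeled entry is low. Fewer than $Q$ nodes lie between the two. Make one call Bracket$(j+1,\cdot)$ on these nodes from all the lists together.

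   (c) Each list now has a high entry immediately followed by a low entry. Copy the bracket of the former to all earlier nodes of the list, and that of the latter to all later nodes.

3. For each $z\in X\cap C_j$, process its chain backward. At a chain node $i$, every successor outside $C_j$ already has a bracket. Give every successor inside $C_j$ the bracket just computed for $next(i)$. Let $v^-$ and $v^+$ be the lower and upper endpoints of the successors' brackets. Give $i$ the intersection of
$$\big[\lfloor T_i(v^-)\rfloor,\ \lceil T_i(v^+)\rceil\big]$$
with the cell bracket. If the result is new, interrupt. If it is high, copy it to $z$ and finish this chain. If it is low, continue backward until $z$ has been processed.

To *evaluate* $x$, we call Bracket$(1,\{x\})$. Among all successors met during this evaluation that lie in unmarked cells, we choose one whose cell has the largest $W$ and call it the *witness*. Let $\tau$ be this largest value. If there is no such successor, there is no witness and $\tau=0$. A witness is a proper descendant of $x$, and its cell is later than $C_1$.

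**Proposition 1** *An evaluation uses at most $D^2LB^2\,2^{3\sqrt{D\log B}}$ expansions. It either finds a new bracket, or returns a bracket for $x$ that is not new and has width at most $\tau+2LD$.*

*Proof.* We first check that all the intervals are brackets. The copies in Step 2(c), and the copy to $z$ in Step 3, are justified by Lemma 2(a). The last node of a chain has no successor in $C_j$, since its earliest successor is beyond $C_j$. An earlier chain node $i$ is processed only if the bracket of $next(i)$ is low. By Lemma 2(a), that bracket is valid for every successor of $i$ in $C_j$. Monotonicity then gives $T_i(v^-)\le g(i)\le T_i(v^+)$. All copies stay within a cell, so they are not new.

By (1), the width computed at a chain node exceeds the largest width among its successors by at most 2. A chain has at most $L$ nodes, and copying does not change widths. By downward induction on $j$, the brackets assigned in $C_j$ have width at most $\tau+2L(d-j+1)$.

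It remains to count expansions. In Step 1, $|Y|\le B|X|$. We claim that $|X|\le dQ$ whenever $h$ divides $j-1$. This is true for $j=1$. After $h$ applications of Step 1 we have $|Y|\le dQ^2$. The call in Step 2(a) then receives at most $|Y|/Q\le dQ$ nodes, and the call in Step 2(b) receives fewer than $dQ$. This proves the claim.

Each call therefore makes at most $LdQ^2$ expansions of its own. For each $j\le d$ there are at most $2^{d/h}$ calls. The total is at most $d^2LQ^22^{d/h}$. The stated bound follows from $Q^2\le B^22^{2\sqrt{D\log B}}$ and $d/h\le\sqrt{D\log B}$. □

### 3.3 Sweep and Bound Algorithm

We choose the marked cells by moving $D$ tokens through the network. Each token sits at a node, and a cell containing a token is *occupied*.

**Sweep and Bound Algorithm**

1. Remove all tokens.

2. For $t=1,\dots,D$, mark exactly the first cell and the occupied cells, and evaluate the origin. Place token $t$ at the witness. If there is no witness, retire the token.

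3. While tokens remain, mark exactly the occupied cells and evaluate the node of the earliest token. Move that token to the witness. If there is no witness, retire it.

4. Return the narrowest of the $D$ brackets for the origin obtained in Step 2.

Whenever an evaluation is interrupted, record the new bracket and go to Step 1.

A *sweep* is one execution starting from Step 1. The landmarks and their brackets do not change during a sweep.

#### 3.3.1 Error Bound

An evaluation can return a wide bracket only if it meets a wide unmarked cell. Each token follows such cells to the end of the network, and the width it started with is accounted for by the quantities $\Delta(C)$ along its route. Since occupied cells are marked, the $D$ routes use disjoint sets of cells.

**Proposition 2** *A sweep makes at most $DL$ evaluations. If it is not interrupted, the bracket $[\alpha,\beta]$ that it returns satisfies $\beta-\alpha\le\varepsilon g(0)$.*

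*Proof.* The origin and the successive positions of a token are distinct nonterminal nodes on one path. Each token thus accounts for at most $L$ evaluations, including its evaluation in Step 2.

A witness lies in an unmarked cell later than that of the evaluated node. Hence tokens occupy distinct cells, and none occupies the first cell. In Step 3, the earliest occupied cell moves strictly forward after each evaluation. A vacated cell is therefore never occupied again. It follows that each cell is visited by at most one token, and at most once.

Let $\omega_t$ be the width obtained in the $t$th evaluation of the origin. Let $G_1,\dots,G_e$ be the cells visited by token $t$, where $0\le e\le L-1$, and interpret $W(G_{e+1})$ as $0$. Proposition 1 gives
$$\omega_t\le W(G_1)+2LD.$$
Applying Proposition 1 and Lemma 2(b) to the evaluation in $G_i$ gives
$$W(G_i)\le W(G_{i+1})+2LD+\Delta(G_i),\qquad 1\le i\le e.$$
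Adding these inequalities,
$$\omega_t\le\sum_{i=1}^e\Delta(G_i)+2L^2D. \tag{3}$$

Let $y_1$ be the second landmark. The sum of $\Delta$ over all cells but the first is $lo(y_1)+hi(y_1)$. The returned bracket lies in the first cell bracket, so $lo(y_1)\le\alpha$. It is not new, so $hi(y_1)\le\beta$. Since the routes are disjoint, averaging (3) over $t$ shows that $\omega=\beta-\alpha$ satisfies
$$\omega\le\frac{\alpha+\beta}{D}+2L^2D\le\frac{2g(0)+\omega}{D}+\frac{g(0)}{D}.$$
The last step uses $\alpha\le g(0)$ and (2). Thus $\omega\le3g(0)/(D-1)\le\varepsilon g(0)$. □

*Proof of Theorem 1.* By Lemma 1, one of the first $2M^3+1$ sweeps is not interrupted. By Proposition 2, its output has the required accuracy. Propositions 1 and 2 bound the number of expansions by
$$O\!\left(L^{13}b^2D^9\,2^{3\sqrt{D\log(Lb)}}\right).$$
The remaining work consists of sorting, locating nodes among the landmarks, evaluating backups, and rounding to $\{0,\dots,M\}$. It adds a factor polynomial in $L$, $b$, and $D$. The second form of the bound follows from $2\sqrt{D\log B}\le D+\log B$. □

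#### 3.3.2 The First Decision

**Corollary 1** *In a stochastic or minimax network satisfying A1, one can find, within the bound of Theorem 1, an action at the origin whose cost, followed by optimal decisions, is at most $(1+\varepsilon)g(0)$.*

*Proof.* The subnetwork reachable from any node satisfies A1. Apply Theorem 1 from each $j\in succ(0)$ to obtain $g(j)\le\beta_j\le(1+\varepsilon)g(j)$. Choose an action attaining the minimum in $T_0(\beta)$. Its cost under $g$ is at most $T_0(\beta)$. Since $\beta_j\le g(j)+\varepsilon g(0)$, condition (1) gives $T_0(\beta)\le(1+\varepsilon)g(0)$. □

## 4 Limits of Pruning

**Theorem 2** *Let $\varepsilon$ be sufficiently small. Suppose a randomized algorithm estimates $g(0)$ within relative error $\varepsilon$, with probability at least $2/3$, on every network satisfying A1 in one of the classes below. Its worst-case number of expansions is at least*

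*(a) $2^{\Omega(\sqrt{\varepsilon^{-1}\log b})}$, for minimax networks of depth at most $1/\varepsilon$ and out-degree at most $b$, where $8\le b\le2^{1/\varepsilon}$;*

*(b) $2^{\Omega(\varepsilon^{-1/22})}$, for stochastic networks of depth and out-degree at most $1/\varepsilon$.*

For minimax networks with $1/\varepsilon\le L\le b\le2^{1/\varepsilon}$, Theorems 1 and 2 show that the number of expansions required is $2^{\Theta(\sqrt{\varepsilon^{-1}\log b})}$. Taking $\log b$ to be a small constant multiple of $1/\varepsilon$ shows that the factor $2^{O(1/\varepsilon)}$ in Theorem 1 cannot be replaced by $2^{o(1/\varepsilon)}$. Part (b) rules out a fully polynomial scheme for stochastic networks in our model.

Both parts use a system of locked boxes. Each box holds two smaller boxes. The first is freely accessible and describes the key to the second, which holds the contents.

### 4.1 The Network

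Fix positive integers $k,w,r$ with $m=rw\ge k+4$, and let $H=k(r+1)+1$. A *box* is a binary string $\sigma$ of length at most $k$. It is a *leaf* if $|\sigma|=k$, and *inner* otherwise. Each inner box has a *key* $s_\sigma\in\{0,1\}^m$, and there is one further key $s_*$. We write $s[i]$ for the first $i$ bits of $s$, and compare strings of equal length lexicographically.

Each box has a key as its *subject*. The subject of the empty string is $s_*$. The subject of $\sigma0$ is $s_\sigma$, and the subject of $\sigma1$ is the subject of $\sigma$. A *statement* is a subset of $\{0,1\}^m$ from a family specified below. It *holds* in a box if it contains the subject of that box. We also use *tests* $K(u,\xi)\subseteq\{0,1\}^m$, each of which contains all keys with prefix $u$.

* **Minimax case.** We have only $\xi=0$, and every test is all of $\{0,1\}^m$. The statements are $S^{\le}_u=\{s:s[|u|]\le u\}$ and their complements $S^>_u$, for $|u|\le m$. These form two *types*, each totally ordered by inclusion.

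* **Stochastic case.** Choose a prime $q$ with $2Hm\le q\le4Hm$. For $\xi\in\mathbb F_q$, let $f_\xi(u)=\sum_iu_i\xi^{i-1}$ and $K(u,\xi)=\{s:f_\xi(s[|u|])=f_\xi(u)\}$. The statements are the intersections of two tests, and each forms its own type. A nonzero polynomial of degree less than $m$ has fewer than $m$ roots. Hence, for uniform $\xi$,
$$u\ne s[|u|]\quad\Longrightarrow\quad\Pr\big(s\in K(u,\xi)\big)\le 1/(2H). \tag{4}$$

The nonterminal nodes are tuples $(\sigma,p,u,\xi)$. Here $p$ is a statement, and $u$ is a string whose length is at most $m$ and divisible by $w$. In a leaf, $u$ must be empty. When $u$ is empty we require $\xi=0$, and write the node as $\langle\sigma,p\rangle$.

The node $\langle\sigma,p\rangle$ is *good* if $p$ holds in $\sigma$. More generally, a node of an inner box is good if $s_\sigma\in K(u,\xi)$ and either
$$u<s_\sigma[|u|],\qquad\text{or}\qquad u=s_\sigma[|u|]\ \text{ and } p \text{ holds in }\sigma.$$
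All other nonterminal nodes are *bad*. The origin is $\langle\emptyset,p_0\rangle$, where $p_0$ says that the first bit is $0$. Thus the first bit of $s_*$ decides whether the origin is good.

A node $(\sigma,p,u,\xi)$ of an inner box has the following actions, where $\xi'$ is uniform on $\mathbb F_q$.

* *Extend.* If $|u|<m$, choose $v\in\{0,1\}^w$. In the minimax case, the outcomes are $(\sigma,p,uv,0)$ and $\langle\sigma0,S^{\le}_{uv}\rangle$. In the stochastic case, the outcome is $(\sigma,p,uv,\xi')$.

* *Appeal.* In the minimax case, the outcome is $\langle\sigma0,S^>_u\rangle$. In the stochastic case, choose $i$ with $u_i=0$, and let $u'$ be $u[i-1]$ followed by $1$. The outcome is $\langle\sigma0,K(u,\xi)\cap K(u',\xi')\rangle$.

* *Open.* This action is present only if $u=s_\sigma$. Its outcome is $\langle\sigma1,p\rangle$.

**Lemma 3** *At a good node of an inner box, one of these actions has only good outcomes. At a bad node, each of them has a bad outcome in the minimax case, and leads to a bad node with probability at least $1-1/(2H)$ in the stochastic case.*

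*Proof.* Consider a good node. If $u$ is a prefix of $s_\sigma$, extend by the next $w$ bits of $s_\sigma$, or open if $u=s_\sigma$. If $u<s_\sigma[|u|]$, appeal. In the stochastic case, choose for $i$ the first position at which $u$ and $s_\sigma$ differ, so that $u'$ is a prefix of $s_\sigma$. In each case all outcomes are good.

Now consider a bad node. If $u$ is a prefix of $s_\sigma$, then $p$ does not hold. This settles the open action, and any extension for which $uv$ is a prefix of $s_\sigma$.

Suppose $uv$ is not a prefix. In the minimax case, the first outcome is bad if $uv>s_\sigma[|uv|]$, and the second is bad otherwise. In the stochastic case, (4) applies.

A minimax appeal has a good outcome only if $u<s_\sigma[|u|]$, which would make the node good. For a stochastic appeal, (4) applies unless $u'$ is a prefix of $s_\sigma$. In that event $u<s_\sigma[|u|]$. Since the node is bad, $s_\sigma\notin K(u,\xi)$, and all outcomes are bad. □

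We next assign costs. The *level* of a node is $\ell=|\sigma|(r+1)+|u|/w$. It lies between $0$ and $H-1$ and increases along every arc. The *class* of a node consists of its level, the type of $p$, and the test $K(u,\xi)$. Classes do not depend on the keys. Number them $1,\dots,\Gamma$ in order of nondecreasing level, and put
$$F_\ell=\frac{H+\ell}{2H}\in[\tfrac12,1).$$

An arc from class $\gamma$ to class $\gamma'$ costs $\gamma'-\gamma$. Every node of class $\gamma$ and level $\ell$ also has an action *quit*, which leads to $n$ at cost $\Gamma-\gamma+F_\ell$. Every good node of a leaf has an action *exit*, which leads to $n$ at cost $\Gamma-\gamma$. The depth is at most $H$.

Since $(1-1/(2H))F_{\ell+1}\ge F_\ell$, Lemma 3 and backward induction give
$$g=\begin{cases}\Gamma-\gamma&\text{at good nodes},\\ \Gamma-\gamma+F_\ell&\text{at bad nodes}.\end{cases} \tag{5}$$

Finally, we define the order. A *group* is the set of nodes with a given class and box. List each group by decreasing $u$, then by increasing $p$ under inclusion, and then by $\xi$. This list does not depend on the keys. All nodes of a group have the same test, so its bad nodes precede its good nodes in the list.

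Order the classes by number, with $n$ last. The boxes within a class have equal length, and we arrange them lexicographically from left to right. Within the class, first take the bad nodes of each group from left to right. Then take the good nodes of each group from right to left. Within a group, always follow its list.

After unreachable nodes are deleted, (5) shows that A1 holds. The order also has the following property.

**(P)** A comparison is independent of the keys unless the two nodes lie in the same class and in different boxes. In that case, it is determined by whether the node in the left box is good.

### 4.2 Counting Expansions

**Lemma 4** *Let the keys be independent and uniform. An algorithm making fewer than $2^k$ expansions decides whether the origin is good with probability at most $9/16$. This holds even if it is told the tuple of every generated node.*

*Proof.* Fix the random choices of the algorithm, and let $E=2^k$. Number the leaves $1,\dots,E$ from left to right. Give an inner box the number $i$ if it is the longest common prefix of leaves $i$ and $i+1$. Write $s_i$ for its key, and put $s_E=s_*$.

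Let $first(\sigma)$ and $last(\sigma)$ be the numbers of the first and last leaves with prefix $\sigma$. The subject of $\sigma$ is $s_{last(\sigma)}$, and the number of an inner box $\sigma$ is less than $last(\sigma)$. Hence $s_1,\dots,s_{last(\sigma)}$ determine which nodes of $\sigma$ are good.

Define a *reference run* with a counter $j$, initially $1$. When a node of leaf $j$ is expanded, increase $j$ by one before answering. Withhold the open action in every inner box numbered $j$ or higher. Answer everything else truthfully.

Every node generated in this run has $first(\sigma)\le j$. Indeed, extending and appealing preserve $first$, while opening box $i<j$ leads to a box with $first=i+1$. By (P), all comparisons between generated nodes are therefore determined by $s_1,\dots,s_{j-1}$. The same is true of all answers to expansions. Thus, for as long as the counter is at most $i$, the run is determined by $s_1,\dots,s_{i-1}$.

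With fewer than $E$ expansions, the counter never exceeds $E$. The output of the reference run is then independent of $s_E$, and is correct with probability $1/2$.

The true run departs from the reference run only if the latter expands a node with $u=s_i$ in an inner box $i$ while the counter is at most $i$. Fix $t$ and $i$, and consider the event that the $t$th expansion is in inner box $i$ with the counter at most $i$. This event, and the string $u$ used on it, are determined by $s_1,\dots,s_{i-1}$. Given the event, $u=s_i$ has probability at most $2^{-m}$. For fixed $t$ these events are disjoint in $i$. The two runs therefore differ with probability at most $E\,2^{-m}\le1/16$. □

*Proof of Theorem 2.* By (5), the two possible values of $g(0)$ differ by $1/2$ and are less than $\Gamma$. If $\varepsilon\Gamma\le1/4$, an estimate with relative error $\varepsilon$ decides whether the origin is good. By Lemma 4, this requires $2^k$ expansions. It remains to choose the parameters.

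For (a), take
$$w=\lfloor\log b\rfloor-2,\qquad k=\left\lfloor\tfrac1{100}\sqrt{w/\varepsilon}\right\rfloor,\qquad r=\lceil(k+4)/w\rceil.$$
The out-degree is at most $2^{w+1}+2\le b$. Since $w\le1/\varepsilon$, we have $H\le k^2/w+6k+1\le1/(8\varepsilon)$ for small $\varepsilon$. Hence $\Gamma\le2H\le1/(4\varepsilon)$, and $k=\Omega(\sqrt{\varepsilon^{-1}\log b})$.

For (b), take $w=1$ and $r=m=k+4$. Then $H=O(k^2)$ and $q=O(k^3)$. The out-degree is at most $(m+2)q+2=O(k^4)$. There are at most $q^2$ tests for each length of $u$, so $\Gamma\le H(m+1)^2q^6=O(k^{22})$. We may therefore take $k$ to be a small constant multiple of $\varepsilon^{-1/22}$. □

### 4.3 The Role of the Topological Order

Assumption A1 asks one order both to rank the costs-to-go and to respect the arcs. A ranking alone is not enough.

**Proposition 3** *Fix $\theta>1$. Consider acyclic stochastic networks of depth at most $L$ and out-degree $O(L^2)$ in which $g$ is nonincreasing along the order, but arcs may lead to earlier nodes. Estimating $g(0)$ within a factor $\theta$, with probability at least $2/3$, requires $2^{\Omega(\sqrt L)}$ expansions.*

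*Proof.* Modify the network used for Theorem 2(b), with $k=\Theta(\sqrt L)$. Let $R=2\theta^2$ and $\lambda_\gamma=(R+1)^\gamma$. A transition from class $\gamma$ to class $\gamma'$ is now free, but is completed only with probability $\lambda_\gamma/\lambda_{\gamma'}$. Otherwise it leads to $n$ at no cost. Exiting costs $\lambda_\gamma$, and quitting costs $\lambda_\gamma(1+RF_\ell)$.

The induction that proved (5) now gives $g=\lambda_\gamma$ at good nodes, and $g=\lambda_\gamma(1+RF_\ell)<\lambda_{\gamma+1}$ at bad nodes. Reverse the order of the classes, keeping the order within each class and keeping $n$ last. Then $g$ is nonincreasing, and (P) and Lemma 4 still hold. The two possible values of $g(0)$ have ratio $1+\theta^2$, so an estimate within a factor $\theta$ distinguishes them. □

## 5 Application to Capacity Expansion with Uncertain Yields

Consider the single location problem of [2, 12], but suppose that the usable capacity of a facility is learned only after installation. Facility $l$ has cost $P_l>0$ and yields a random capacity $X_l$ from a finite set of positive reals, independently at each installation. Installed capacity $z$ is exhausted at time $t(z)$, where $t$ is any nondecreasing function. We must install total capacity at least $Z$, and the interest rate is $\rho\ge0$. Then $g(z)=0$ for $z\ge Z$, and otherwise
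$$g(z)=\min_l\left\{P_l\,e^{-\rho t(z)}+\mathbb E\,g(z+X_l)\right\}.$$

Order the reachable nodes by $z$, merging all $z\ge Z$ into the terminal node. Every arc leads to a later node, and the depth is at most $L=\lceil Z/X_{\min}\rceil$, where $X_{\min}$ is the smallest possible yield. The recursion preserves the class of nonnegative nonincreasing functions, and $L$ iterations from the zero function produce $g$. Hence A1 holds. The same argument applies if the expectation is replaced by the worst case.

Theorem 1 and Corollary 1 give the optimal cost within relative error $\varepsilon$, and a near-optimal first facility, with $2^{O(1/\varepsilon)}\mathrm{poly}(L,b)$ expansions. Here $b$ is the total number of possible yields. The bound does not otherwise depend on the demand curve, the interest rate, or the precision of the data.

## 6 Conclusions

The assumption behind Reach and Bound is enough to approximate the value of a stochastic or minimax network, to any fixed accuracy, from a generated subnetwork of polynomial size. When nodes can only be expanded and compared, exponential dependence on a power of $1/\varepsilon$ is necessary, and so is the agreement between the ranking and the direction of the arcs.

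We have not tried to reduce the polynomial factors, and we make no claim about practical speed. Two questions remain for stochastic networks. The first is the best exponent $a$ in a bound of the form $2^{O(\varepsilon^{-a})}\mathrm{poly}(L,b)$, which we have placed between $1/22$ and $1$. The second concerns complete policies. Errors may accumulate when Corollary 1 is applied at every step, and we have not shown that an entire $(1+\varepsilon)$-optimal policy can be executed within the bound of Theorem 1.
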